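# Clusters and algorithmic barriers in Boolean mass balance for random reaction networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seganti, De Martino and Ricci-Tersenghi introduced two Boolean versions of mass balance, Soft-MB and Hard-MB, and observed hysteresis that suggested a structured solution space. We prove that the two problems can have very different geometries. For Soft-MB on a random network with $M$ metabolites, the expected number of connected components is at most $M+1$, and is bounded for generic parameters. For Hard-MB, suppose that the mean degree $\lambda$ is large and that all but a fraction $O(\lambda^{-1/2}\log^{-4}\lambda)$ of the reactions have the form $A+B\to C+D$. Then the smallest solution of linear size uses a fraction $(e+o(1))/\lambda$ of the metabolites. Small solutions shatter into exponentially many clusters, which we count to leading exponential order. A polynomial-time algorithm reaches a fraction $\lambda^{-1/2}$, up to logarithmic factors. Stable algorithms and polynomials of degree $o(M)$ fail between the two scales, again up to logarithmic factors. Soft-MB has no such quadratic gap on fully bimolecular networks.

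## I. Introduction

A metabolic network in steady state must replace what it consumes and dispose of what it makes. Most subsets of its reactions fail this test, and several basic questions concern those that pass. How small can they be? Can they be reached by gradual gain and loss of reactions, as in models of genome reduction [2]? Can small ones be found efficiently? Finding a shortest flux mode is NP-hard [3], but this says little about a typical network.

Seganti, De Martino and Ricci-Tersenghi [1] provided a setting for such questions. They replaced fluxes by on/off variables and defined two constraint satisfaction problems on random reaction networks. Soft Mass Balance (Soft-MB) requires every consumed metabolite to be produced. Hard Mass Balance (Hard-MB) also requires the converse. Their cavity computation showed first-order transitions and hysteresis, much stronger for Hard-MB. They took this as a sign of the kind of structure that obstructs search in random XORSAT and SAT [4, 5]. Their method could not sample inside the jump, and it found non-trivial Hard-MB solutions only with most metabolites present.

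Here we show that this analogy fails for Soft-MB, which never shatters. It holds for Hard-MB when the mean degree $\lambda$ is large and almost all reactions are bimolecular. In that regime solutions exist down to density $e/\lambda$, while gradual pruning and stable algorithms cannot get much below density $\lambda^{-1/2}$. We also show that a restriction to nearly bimolecular networks is necessary.

The closest earlier results concern stopping sets of codes, which are the undirected analogue of Hard-MB solutions. Their first moment is computed in [6], and their second moment for regular ensembles in [7]. The scale $1/\lambda$ also appears in the hypergraph Moore bound [8]. These results do not give directed solutions on networks with Poisson degrees. To our knowledge, the algorithmic threshold proved here is new for stopping sets as well.

Section II defines the problems and Section III states the results. All proofs are in the Appendix.

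## II. Problem statement

### A. Random reaction networks

A network has $M$ metabolites and $N=\lfloor\lambda M/(1+q)\rfloor$ independent reactions. A reaction has two substrate *slots* with probability $q$, and one otherwise. Its number of product slots is chosen independently in the same way. Each slot is filled by an independent uniform metabolite.

The in- and out-degrees of a metabolite are then asymptotically independent and Poisson with mean $\lambda$, as in [1]. All slots on one side of a reaction fall in a given set of density $s$ with probability
$$h(s)=(1-q)s+qs^2 .$$
"With high probability" (w.h.p.) refers to $M\to\infty$ with all other parameters fixed.

### B. Constraints and clusters

A configuration is a set $\nu$ of active reactions.

In **Soft-MB**, a metabolite without producers is a nutrient, available independently with probability $\rho_{\rm in}$. The *support* of $\nu$ consists of its products and the available nutrients. The set $\nu$ is a solution if all its substrates lie in its support.

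In **Hard-MB**, $\nu$ is a solution if its set of substrates equals its set of products. This common set is its support. We impose the constraint at every metabolite, and return to open boundaries after Theorem 3.

The *size* of a solution is the cardinality of its support. In both problems, a union of solutions is a solution.

A set $S$ of metabolites *spans* a reaction if it contains all its substrates and products. Let $r(S)$ be the number of reactions spanned by $S$. Call $S$ *$\delta$-balanced* if all but at most $\delta M$ of its elements are both produced and consumed by reactions that it spans. The $0$-balanced, or *balanced*, sets are exactly the supports of Hard-MB solutions.

We use two notions of connectivity. *Components* are the classes of solutions connected by switching one reaction at a time. *$\delta$-clusters* are the classes connected by steps that change the support in at most $\delta M$ places. For fixed $\delta>0$ and large $M$, every $\delta$-cluster is a union of components.

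## III. Results

### A. Soft Mass-Balance

Let $f(s)=1-e^{-\lambda h(s)}+\rho_{\rm in}e^{-\lambda}$ and $L=\log\lambda$. Throughout, $C_0$ is an absolute constant.

**Theorem 1.**

(a) For all $\lambda$, $q$ and $\rho_{\rm in}$, the expected number of components of Soft-MB is at most $M+1$.

(b) It stays bounded as $M\to\infty$ if $\rho_{\rm in}<1$ and $f'(s)\ne1$ at every root of $f(s)=s$ in $[0,1]$.

(c) Let $q=1$, $\rho_{\rm in}=0$ and $\lambda$ be large. Then w.h.p. every non-empty solution has size at least $e^{-4}M/\lambda$, and a polynomial-time algorithm finds one of size at most $C_0L^2M/\lambda$.

Thus the hysteresis of Soft-MB is never accompanied by exponentially many clusters.

### B. Hard Mass-Balance

Put
$$s_*=\lambda^{-1/2}L^{-3},\qquad \delta=e^{-L^4},$$
and consider the nearly bimolecular region
$$1-q\le s_* . \tag{1}$$

**Theorem 2.** Fix $\gamma\in(0,1)$ and $a\in(1/2,1)$. If $\lambda$ is large enough and (1) holds, then w.h.p. the following are true for Hard-MB.

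(a) No solution has size between $\log M$ and $(e-\gamma)M/\lambda$. Some solution has size between $(e-\gamma)M/\lambda$ and $(e+\gamma)M/\lambda$. If $q=1$, then $\log M$ can be replaced by $1$.

(b) Let $1/\lambda\le\sigma\le s_*$. If a $\delta$-cluster contains a solution of size at most $\sigma M$, then all its solutions are supported in one set of at most $3L\sigma M$ metabolites.

(c) The number $\mathcal N$ of $\delta$-clusters containing a solution of size at most $\lambda^{-a}M$ satisfies
$$\left|\frac{\log\mathcal N}{\lambda^{-a}LM}-\frac{1-a}{2}\right|\le\gamma .$$

To state the algorithmic results, call a set $S$ a *target* if it is $\delta$-balanced and $M/\lambda\le|S|\le s_*M$. Theorem 2 shows that there are exponentially many targets. Given a network $G$, obtain $G'$ by resampling each reaction independently with probability $\eta$.

An algorithm $\mathcal A$ maps networks to sets of metabolites. It is *stable* if there is $\eta=\eta_M$ with $\eta M\to\infty$ such that w.h.p. $|\mathcal A(G)\triangle\mathcal A(G')|\le\delta M$. A randomized algorithm uses the same seed on both inputs. A *local rule* decides each metabolite from its labelled neighbourhood of bounded radius. Every local rule is stable, including any fixed number of belief propagation rounds followed by rounding at each node.

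**Theorem 3.** Let $\lambda$ be large and assume (1).

(a) A deterministic polynomial-time algorithm finds w.h.p. a Hard-MB solution of size between $\lambda^{-1/2}M$ and $C_0L^{3/2}\lambda^{-1/2}M$. A local rule finds w.h.p. a $\delta$-balanced set in the same size range.

(b) There are $c,C>0$, depending only on $\lambda$, such that for every map $\mathcal A$ and every $\eta\in(0,1]$,
$$\Pr\big[\mathcal A(G),\mathcal A(G')\text{ are targets in }G,G'\text{ respectively, and }|\mathcal A(G)\triangle\mathcal A(G')|\le\delta M\big]\le Ce^{-c\eta M}.$$

(c) A stable algorithm finds a target with probability tending to $0$. Moreover, let $F(G)\in\mathbb R^M$ be a sum of functions that each depend on at most $D=o(M)$ reactions, with $\mathbb E\|F\|^2=O(M)$. Then w.h.p. $\|F(G)-\mathbf 1_S\|^2>\delta M/9$ for every target $S$.

At $q=1$ the smallest non-empty Soft-MB and Hard-MB solutions both have density of order $1/\lambda$. Soft-MB can be solved efficiently almost down to that density. For Hard-MB, the best density that stable algorithms achieve is its square root, up to logarithms.

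By Theorems 2(b) and 3(a), no sequence of small steps leads from the maximal solution to one of size at most $s_*M$, however long it runs.

Theorem 3(b) and (c) also cover the open boundaries of [1], where nutrients and sinks are exempt from the constraint. W.h.p. there are fewer than $3e^{-\lambda}M<\delta M$ such metabolites, so the metabolites used by a solution still form a $\delta$-balanced set.

The mechanism involves a quantity already used in [1], where reactions and metabolites are counted to test whether a Boolean pattern can carry flux. When a balanced set grows by small steps, each new metabolite brings almost one new reaction. At densities well below $\lambda^{-1/2}$, however, every set spans appreciably fewer reactions than it has metabolites. A small solution therefore cannot grow far.

This argument uses only that a balanced metabolite fills at least two slots. Theorem 3 consequently holds for stopping sets too, since every Hard-MB solution is one.

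Finally, the width of the region (1) is optimal up to its logarithmic factor.

**Proposition 4.** If $\lambda(1-q)^2>1+q$, then for every fixed $\delta'>0$ the Hard-MB solutions w.h.p. form a single $\delta'$-cluster. Here $\lambda$ need not be large.

## IV. Outlook

Both mass-balance problems show hysteresis in [1], but only Hard-MB can shatter. The requirement that by-products be consumed makes the smallest solutions inaccessible to gradual search. The non-trivial Hard-MB solutions found in [1] use most metabolites. Theorem 2 shows that, in the region (1) with $\lambda$ large, much smaller solutions also exist.

Several questions remain open. We have not made the required value of $\lambda$ explicit, and we do not claim that the Hard-MB results in the region (1) reach the degrees simulated in [1]. We do not prove that the Bethe free energy of [1] is exact. The lower bound covers stable and low-degree algorithms, and does not exclude every polynomial-time method. It would also be interesting to remove the logarithmic gap between parts (a) and (c) of Theorem 3.

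## Appendix: Proofs for the Soft- and Hard-MB problems

In Sections B–F we assume that $\lambda$ is large and (1) holds. There, $o(1)$ and $O(\cdot)$ refer to $\lambda\to\infty$ after $M\to\infty$, unless their argument involves $M$. The constants $c,C>0$ may depend on $\lambda$.

### A. Components of Soft-MB

We prove Theorem 1(a) and (b) by counting fixed points of a Boolean network. Moments of such counts are studied for other ensembles in [9].

Let $T(S)$ consist of the available nutrients and the products of all reactions whose substrates lie in $S$. A solution remains a solution when we add a reaction whose substrates lie in its support. Each component therefore contains a solution to which no such reaction can be added. That solution is determined by its support $S$, and $T(S)=S$.

Give every metabolite an availability mark, used only if it is a nutrient. Permuting the labels in the product slots, together with these marks, preserves the law of the network. Hence $T(S)$ is uniform given its cardinality. With $X_k=|T(\{1,\dots,k\})|$, we get
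$$\mathbb E\,\#\{S:T(S)=S\}=\sum_{k=0}^M\binom Mk\frac{\Pr(X_k=k)}{\binom Mk}=\mathbb E\,\#\{k:X_k=k\}\le M+1 .$$
This proves (a).

For (b), first reveal the numbers of slots, the products and the marks. At step $k$, reveal which substrate slots contain $k$. Let $Y_k$ count the product slots that hold a metabolite outside $T(\{1,\dots,k\})$ and belong to a reaction with exactly one unrevealed slot.

With probability $1-o(1/M)$, all degrees are at most $\log^2M$ and, uniformly in $s=k/M$,
$$X_k/M=f(s)+o(1),\qquad Y_k/M=\lambda(1-s)h'(s)e^{-\lambda h(s)}+o(1).$$
Indeed, these are the expectations. Concentration follows from bounded differences, after capping each metabolite's contribution to $Y_k$ at $\log^2M$.

Since $f(1)<1$, on this event $X_k=k$ only in small windows around the finitely many roots of $f(s)=s$, all bounded away from $s=1$. There the conditional mean of $X_{k+1}-X_k$ is
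$$Y_k/(M-k)+o(1)=f'(s)+o(1).$$
The increment is also dominated by twice a binomial variable of bounded mean.

Within each window, $X_k-k$ thus has drift of fixed sign, bounded away from zero, and increments with bounded exponential moments. Stop the process if the drift estimate fails. By the exponential supermartingale bound, another zero occurs $j$ steps after the first with probability at most $e^{-cj}$. Each window contributes $O(1)$ zeros in expectation, and the exceptional event contributes $o(1)$. ∎

### B. Sparse sets and the barrier

Put $\Lambda=\lambda L^3$, $u_*=10Ls_*$ and $\Delta=e^{-L^3}$. Let $j_i(W)$ be the number of slots of reaction $i$ filled from $W$.

**Lemma 5.** In a random network with at most $\Lambda M$ reactions, the following hold with probability at least $1-Ce^{-cM}$:

(i) $r(U)\le(1-\frac1L)|U|$ whenever $M/\lambda\le|U|\le u_*M$;

(ii) $\sum_i(j_i(W)-1)_+\le(1+\frac1{4L})|W|$ whenever $\Delta M\le|W|\le2\Delta M$.

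*Proof.* (i) Let $|U|=uM$ and $\beta=1-1/L$. Since $h(u)\le2uu_*$, the binomial variable $r(U)$ has mean at most $4\Lambda u_*^2u|U|=400u|U|/L$. The expected number of violating sets of this size is at most
$$\Big[\frac eu\Big(\frac{400eu}{\beta L}\Big)^\beta\Big]^{|U|}\le e^{-|U|},$$
because $u^{-1/L}\le e$.

(ii) Let $|W|=wM$ and $y=1/(\Lambda w)>1$. For one reaction,
$$\mathbb E\,y^{(j_i(W)-1)_+}\le1+\sum_{j=2}^4\binom4jw^jy^{j-1}\le1+\frac{11w}{\Lambda}.$$
By Markov's inequality, the expected number of violating sets of this size is at most
$$\big[e^{12}\Lambda^{1+1/(4L)}w^{1/(4L)}\big]^{|W|}\le e^{-|W|}.$$
In both cases, sum over the sizes. ∎

The next lemma is the main step. Its edge count is akin to lower bounds for contagious sets [10]. Recording a set only when it has moved away from the union of its predecessors is a device used in [11].

**Lemma 6.** Assume (i) and (ii), and let $1/\lambda\le\sigma\le3s_*$. Let $S_0,S_1,\dots$ be $\delta$-balanced sets with $|S_0|\le\sigma M$ and $|S_t\setminus S_{t-1}|\le\delta M$. Define $U_0=S_0$ and
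$$U_t=\begin{cases}U_{t-1}\cup S_t&\text{if }|S_t\setminus U_{t-1}|\ge\Delta M,\\ U_{t-1}&\text{otherwise.}\end{cases}$$
Then $|S_t\setminus U_t|<\Delta M$ and $|U_t|\le2L\sigma M$ for all $t$.

*Proof.* The first claim is immediate. It implies that every non-empty increment $W=U_t\setminus U_{t-1}$ has size between $\Delta M$ and $2\Delta M$.

Consider the reactions spanned by $S_t$ that meet $W$. None is spanned by $U_{t-1}$, and together they have at least $2(|W|-\delta M)$ slots in $W$. By (ii), their number is at least
$$2(|W|-\delta M)-\Big(1+\frac1{4L}\Big)|W|\ge\Big(1-\frac1{2L}\Big)|W| .$$
Summing over increments gives
$$r(U_t)\ge\Big(1-\frac1{2L}\Big)(|U_t|-\sigma M).$$
At the first $t$ with $|U_t|>2L\sigma M$, we would still have $|U_t|\le u_*M$. Then (i) would give $|U_t|/(2L)\le\sigma M$, a contradiction. ∎

*Proof of Theorem 2(b).* Take a walk from the given solution that visits its whole cluster. Apply Lemma 6 to the unions of the supports visited so far, which are balanced. The final union has size at most $2L\sigma M+\Delta M\le3L\sigma M$. ∎

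### C. The smallest solutions

**Lemma 7.** For $1\le v=sM\le\lambda^{-1/2}M$, the expected number of balanced sets of size $v$ is at most
$$e\sqrt v\,\Big[(1+o(1))\frac{\max\{\lambda s,L^{-8}\}}{e}\Big]^{v/2}.$$
For $q=1$ the term $L^{-8}$ can be omitted.

*Proof.* For each element of a balanced set, mark one substrate slot and one product slot that it fills in spanned reactions. The expected number of marked sets is
$$\binom Mv(v!)^2\,[x^vy^v]\Big(1+h(s+\tfrac xM)h(s+\tfrac yM)-h(s)^2\Big)^N .$$
Evaluating at $x=y=zM$ bounds this by
$$e\sqrt v\,(s/e)^vz^{-2v}\exp\big(Nh(s+z)^2\big).$$
Choose $z=\min\{(s/\lambda)^{1/4},L^2\sqrt s\}$, or $z=(s/\lambda)^{1/4}$ if $q=1$. Then $s/z=o(1)$, and (1) gives $h(z)\le(1+1/L)\sqrt{s/\lambda}$. Hence $Nh(s+z)^2\le(1+o(1))v/2$, and the bound follows. ∎

**Lemma 8.** Fix $K>e$. For large $\lambda$ there is w.h.p. a Hard-MB solution with $n=(K+o(1))M/(2\lambda)$ reactions and size between $n$ and $2n$.

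Lemmas 7 and 8 together prove Theorem 2(a). To prove Lemma 8 we use a balanced second moment in the spirit of [12], with weights that compensate for unequal degrees.

*Step 1: nearly equal degrees.* Discard all reactions with fewer than four slots, and put $\kappa=\lambda^{-1/3}$. Deleting a metabolite will mean deleting its reactions too.

First delete every metabolite whose in- or out-degree lies outside $(1\pm\kappa/2)\lambda$. By Poisson tail bounds, w.h.p. there are fewer than $\Delta M/2$ of them. Then repeatedly delete any metabolite with an in- or out-degree below $(1-\kappa)\lambda$.

Fewer than $\Delta M$ metabolites are deleted in all. Otherwise let $W$ consist of the first $\lceil\Delta M\rceil$. At least half of them lost $\kappa\lambda/2$ slots or more to reactions containing an earlier element of $W$. This gives $\sum_i(j_i(W)-1)_+\ge\kappa\lambda|W|/4$, contrary to Lemma 5(ii).

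There remain $M'$ metabolites with degrees in $(1\pm\kappa)\lambda$, and $N'=(1+O(\kappa))\lambda M/2$ reactions. The procedure depends only on the degrees and the deleted reactions. Given these, the remaining network is a configuration model: the $2N'$ in-stubs of the metabolites are matched uniformly to product slots, and the $2N'$ out-stubs to substrate slots. We fix the degrees. Passing to subsequences, we may assume that their frequencies converge.

*Step 2: weights.* Put $n=\lceil KN'/\lambda^2\rceil$, $\varepsilon=n/N'$ and $p=(1-2\kappa)\varepsilon\lambda$. At a metabolite $m$ with degrees $\ell_{\rm in},\ell_{\rm out}$, draw a set $A_m$ of stubs as follows, choosing uniformly within each case.

| In-stubs, out-stubs | Probability |
|---|---|
| 0, 0 | $1-p$ |
| 2, 1 | $\varepsilon\ell_{\rm in}-p$ |
| 1, 2 | $\varepsilon\ell_{\rm out}-p$ |
| 1, 1 | $3p-\varepsilon\ell_{\rm in}-\varepsilon\ell_{\rm out}$ |

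All four probabilities are positive, and the middle two are $O(\kappa p)$. Every stub is selected with probability exactly $\varepsilon$.

Let $A$ be the union of independent sets $A_m$. Let $\pi$ be its law conditioned on containing $2n$ stubs of each direction. These totals equal their means, so the conditioning event has probability of order $1/M$ by the local limit theorem. Define
$$Z=\sum_{|\nu|=n}\pi(\text{stubs matched to }\nu).$$
If $Z>0$, the required solution exists.

Let $H_j$ be the law of the overlap of two independent uniform $jn$-subsets of a $jN'$-set. Let $Q(t)$ be the probability that two independent samples from $\pi$ share exactly $2t$ stubs of each direction. Uniformity of the matchings gives
$$\mathbb EZ=\binom{N'}n\binom{2N'}{2n}^{-2},\qquad \frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\sum_{t=0}^n\frac{H_1(t)Q(t)}{H_2(2t)^2}. \tag{2}$$

*Step 3: atypical overlaps.* Write $u=t/n$, $w=u/\varepsilon$ and $\phi(z)=z\log z-z+1$. By Stirling's formula, $H_j(jt)=M^{O(1)}e^{-jnI}$, where
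$$I=\varepsilon\phi(w)+2(1-\varepsilon)\phi\Big(\frac{1-u}{1-\varepsilon}\Big)+\frac{(1-\varepsilon)^2}{\varepsilon}\phi\Big(1+\frac{\varepsilon(u-\varepsilon)}{(1-\varepsilon)^2}\Big).$$
Since $\phi(z)\le(z-1)^2$, we have $I\le\varepsilon\phi(w)+3(u-\varepsilon)^2$.

For independent unconditioned copies $A,A'$, Markov's inequality gives $Q(t)\le CM^2e^{nB}$, with
$$nB=\log\mathbb E\big[x^{(|A|+|A'|)/2}y^{|A\cap A'|}\big]-4n\log x-4t\log y .$$
Expanding $y^{|A_m\cap A_m'|}$ over subsets, the factor of metabolite $m$ in this expectation is
$$\sum_Eb_E^2(y-1)^{|E|},\qquad b_E=\mathbb E\big[x^{|A_m|/2};\,E\subseteq A_m\big].$$
The probability that $E\subseteq A_m$ is:

- $\varepsilon$ for a single stub;
- $(1+O(\kappa))\varepsilon/\lambda$ for two stubs of opposite directions;
- $O(\kappa\varepsilon/\lambda)$ for two stubs of the same direction;
- $O(\kappa\varepsilon/\lambda^2)$ for three stubs.

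We take $y=O(\lambda^{3/2})$. Triples then contribute $O(\kappa^2\sqrt\lambda)=o(1)$ times as much as pairs. Use $\log z\le z-1$ and $M'p=(2+o(1))n$. If $x=1$, or if $x<1\le y$, this gives
$$B\le4(x-1)+o(1)\mathbf 1_{x<1}+4\varepsilon(y-1)+(2+o(1))\frac\varepsilon\lambda x^2(y-1)^2-4\log x-4u\log y .$$
The $t$-th summand of (2) is at most $M^{O(1)}e^{n(B+3I)}$. We bound the exponent in three ranges.

If $w\le\sqrt\lambda$, take $x=1$ and $y=w$. Since $\phi(w)\ge(w-1)^2/(2\sqrt\lambda)$,
$$B+3I\le-\varepsilon\phi(w)+(3\varepsilon/\lambda+9\varepsilon^2)(w-1)^2\le-\tfrac12\varepsilon\phi(w). \tag{3}$$

If $w\ge\sqrt\lambda$ and $u\le1/9$, take $x=1$ and $y=w^{3/4}$. Since $\sqrt w/\lambda\le\sqrt u$,
$$B+3I\le u\big(-3+3\sqrt u+9u+o(1)\big)\le-u/2 .$$

If $u\ge1/9$, take $x=\max\{1-u,x_0\}$ and $y=x^{-1}\sqrt{u\lambda/\varepsilon}$, where $x_0>0$ depends only on $K$. Here
$$I=u\log(u/\varepsilon)+u+2(1-u)\log(1-u)+o(1).$$
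Replacing $1-u$ by $x$ increases $4x-4(1-u)\log x$ by at most $4x_0$. Therefore
$$B+3I\le u\log\frac{eu}K+2(1-u)\log(1-u)+4x_0+o(1).$$
As $K>e$, this is uniformly negative for small $x_0$.

Thus overlaps with $|w-1|>1/2$ contribute an exponentially small amount to (2).

*Step 4: typical overlaps.* The four stub totals of $A,A'$ and their two overlaps form a sum of independent bounded vectors. The support of each vector contains $0$ and generates $\mathbb Z^6$. The local limit theorem therefore bounds all point probabilities by $CM^{-3}$, uniformly under the tilts $x=1$, $y\in[\frac12,\frac32]$.

For $|w-1|\le1/2$ this gives $Q(t)\le CM^{-1}e^{nB}$, while $H_j(jt)$ is of order $M^{-1/2}e^{-jnI}$. By (3), the summand of (2) is at most
$$CM^{-1/2}e^{-c(t-\varepsilon n)^2/M}.$$
We may therefore evaluate (2) by dominated convergence.

For stubs $\alpha,\beta$ of one metabolite, let $\chi(\alpha,\beta)$ be the correlation coefficient of their selection. Define a $2\times2$ matrix $\Gamma$, indexed by directions, by summing $\chi(\alpha,\beta)^2/(2N')$ over all such ordered pairs with the given directions, including $\alpha=\beta$. For distinct stubs $\chi=O(1/\lambda)$, so $\Gamma=\mathrm{Id}+O(1/\lambda)$.

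Put $V=N'\varepsilon^2(1-\varepsilon)^2$ and $g=\mathbf 1^{\mathsf T}\Gamma^{-1}\mathbf 1$. For each direction, consider the centred overlap
$$\sum_\alpha(\mathbf 1_{\alpha\in A}-\varepsilon)(\mathbf 1_{\alpha\in A'}-\varepsilon).$$
These two variables have covariance $2V\Gamma$ and are uncorrelated with the four totals. For $t=\varepsilon n+\xi\sqrt V$ with $\xi$ bounded, the local limit theorem gives, as $M\to\infty$,
$$H_1(t)\sim\frac{e^{-\xi^2/2}}{\sqrt{2\pi V}},\qquad H_2(2t)^2\sim\frac{e^{-2\xi^2}}{4\pi V},\qquad Q(t)\sim\frac{e^{-g\xi^2}}{4\pi V\sqrt{\det\Gamma}} .$$
Consequently, with $\Gamma$ and $g$ replaced by their limits,
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\longrightarrow\big[(2g-3)\det\Gamma\big]^{-1/2}. \tag{4}$$

*Step 5: short cycles.* We use Robinson and Wormald's small subgraph conditioning, in the form of [13, Theorem 1]. It gives $Z>0$ w.h.p. under the following conditions:

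- some counts converge jointly to independent Poisson variables with means $\mu_j$;
- after reweighting by $Z/\mathbb EZ$, they do so with means $\mu_j(1+\theta_j)$, where $\theta_j>-1$;
- $\mathbb EZ^2/(\mathbb EZ)^2\to\exp\sum_j\mu_j\theta_j^2<\infty$.

Count cycles by their length and by the degrees and stub directions along them. A specified cycle through $k\ge1$ metabolites, using stub pairs $(\alpha_i,\beta_i)$, has probability asymptotic to $(2N')^{-2k}$.

The reweighted law chooses $\nu$ uniformly, draws $A$ from $\pi$, and matches $A$ to the slots of $\nu$, otherwise uniformly. By the local limit theorem, finitely many $A_m$ have asymptotically their unconditioned law. Sum over the activities of the $k$ reactions on the cycle. Its probability is then multiplied by the trace of a product of $k$ stochastic $2\times2$ matrices. These have the common stationary law $(1-\varepsilon,\varepsilon)$ and second eigenvalues $\chi(\alpha_i,\beta_i)$. The trace is therefore
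$$1+\theta,\qquad\theta=\prod_i\chi(\alpha_i,\beta_i)>-1 .$$

The same computation factorizes over disjoint cycles. Overlapping cycles contribute $O(1/M)$ to factorial moments, since under either law any $j$ specified edges have probability $O(M^{-j})$. This proves both Poisson limits.

The numbers of ordered pairs of distinct slots within reactions, classified by direction, form the matrix $2N'R$ with $R=2\cdot\mathbf{11}^{\mathsf T}-\mathrm{Id}$. Hence
$$\sum_j\mu_j\theta_j^2=\sum_{k\ge1}\frac{\operatorname{tr}[((\Gamma-\mathrm{Id})R)^k]}{2k}=-\tfrac12\log\det\big(\Gamma+2(\mathrm{Id}-\Gamma)\mathbf{11}^{\mathsf T}\big).$$
The determinant equals $(2g-3)\det\Gamma$. This matches (4) and proves Lemma 8. ∎

### D. Counting clusters

We prove Theorem 2(c). Put $\sigma=\lambda^{-a}$. Solutions with the same support lie in the same cluster, so Lemma 7 and Markov's inequality give the upper bound.

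For the lower bound, keep a uniformly random subset of the reactions, forming a network of mean degree $(3+\gamma)\lambda^a$. The fraction kept is $p=O(\lambda^{a-1})$, and this network also satisfies (1). By Lemma 8 with $K=3$, it contains w.h.p. a solution of size at most $\sigma M$ with at least
$$n_0=\lfloor(1-\gamma/2)\sigma M/2\rfloor$$
reactions. This solution belongs to one of the $\mathcal N$ clusters of the original network.

By Theorem 2(b) and Lemma 5(i), each of those clusters uses at most $3L\sigma M$ reactions altogether. Given the original network, the probability that some cluster retains $n_0$ reactions is at most
$$\mathcal N\Big(\frac{3eL\sigma Mp}{n_0}\Big)^{n_0}\le\mathcal N e^{-(1-a-o(1))Ln_0}.$$
This conditional probability is w.h.p. at least $1/2$, which gives the lower bound. ∎

### E. Search algorithms

*Proof of Theorem 3(a).* Use only reactions with four slots. W.h.p. there are at least $\lambda M/3$ of them.

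Given a set $S$, put $P_0=K_0=S$ and define two sequences of sets:

- $m\in P_{j+1}$ if $m$ is a product of a reaction whose substrates lie in $P_j$ and whose other product lies in $K_j$;
- $m\in K_{j+1}$ if $m$ is a substrate of a reaction whose products lie in $K_j$ and whose other substrate lies in $P_j$.

Let $\mathsf H$ be the binary entropy in nats, and suppose that
$$\lambda\alpha^3(1-\beta)/3>3\mathsf H(\alpha)+\mathsf H(\beta). \tag{5}$$
Take three sets of density $\alpha$ and one of density $1-\beta$, assigned to the four slots in any order. A union bound shows that w.h.p. every such choice is realized by some reaction. On that event, $|P_j|,|K_j|\ge\alpha M$ implies $|P_{j+1}|,|K_{j+1}|\ge\beta M$.

Put $b=50L/\lambda$, $\alpha_0=2\sqrt b$ and $\alpha_{j+1}=\min\{\alpha_j^3/b,\frac12\}$. Each pair $(\alpha_j,\alpha_{j+1})$ satisfies (5), because the right side is at most $8L\alpha_{j+1}$. The pair $(\frac12,1-\frac{\alpha_0}3)$ satisfies it too.

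Until it reaches $\frac12$, the sequence is $\alpha_j=2^{3^j}\sqrt b$. So there is $J$ with $3^J=O(L)$ such that, simultaneously for all $S$,
$$|S|\ge\alpha_0M\quad\Longrightarrow\quad|P_J\cap K_J|\ge(1-\tfrac23\alpha_0)M .$$

Fix a set $S_0$ of size $\lceil2\alpha_0M\rceil$, and iterate
$$S_{t+1}=S_0\cap P_J(S_t)\cap K_J(S_t).$$
The map is monotone, so these sets decrease. Their sizes never fall below $\alpha_0M$. Within $M$ iterations they reach a fixed point $S_\infty$.

For each $m\in S_\infty$, choose reactions witnessing $m\in P_J$ and $m\in K_J$. Recursively choose witnesses for the other three slots of each chosen reaction, down to level $0$. Break ties by index.

A metabolite at an intermediate level is produced by one of the two reactions it joins and consumed by the other. A metabolite at level $0$ or $J$ lies in $S_\infty$, so it has its own chosen producer and consumer. The chosen reactions therefore solve Hard-MB. There are at most $3^J$ of them per element of $S_\infty$, which gives the stated size.

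For the local rule, stop after a fixed number $t$ of iterations and build these trees for $S_{t+1}$, with leaves in $S_t$. Only elements of $S_t\setminus S_{t+1}$ can be unbalanced. Each $|S_t|/M$ is a bounded-radius statistic and converges in probability. The limits decrease in $t$, so a large fixed $t$ gives $|S_t\setminus S_{t+1}|\le\delta M$ w.h.p. ∎

*Proof of Theorem 1(c).* Run the same algorithm without the sets $K_j$, placing no condition on by-products. Condition (5) becomes
$$\lambda\alpha^2(1-\beta)/3>2\mathsf H(\alpha)+\mathsf H(\beta).$$
We may now take $\alpha_0=2b$ and $\alpha_{j+1}=\min\{\alpha_j^2/b,\frac12\}$. The trees are binary and have $O(L)$ reactions, so the solution has size at most $C_0L^2M/\lambda$.

For the lower bound, let a solution have $v=sM$ substrates. Each is produced by a reaction whose two substrates lie in this set. Mark one product slot for each, as in Lemma 7. With $z=(\lambda s)^{-1/2}\ge1$, the expected number of such sets is at most
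$$z^{-v}\exp\big(Ns^2(2z+z^2)\big)\le(e^3\lambda s)^{v/2}.$$
The sum over $1\le v\le e^{-4}M/\lambda$ tends to $0$ as $M\to\infty$. ∎

### F. Failure of stable algorithms

We compare outputs on correlated instances, following the overlap-gap method [14]. The use of a reversible chain to handle success and stability together is due to Huang and Sellke [15].

*Proof of Theorem 3(b).* Let $\mathcal E_\sigma$ be the event in the theorem, with the extra condition that both outputs have size in $[\sigma M/3,\sigma M]$. The original event is covered by the $O(L)$ events with $\sigma=3\cdot2^j/\lambda\le3s_*$, $j\ge0$. Fix one such $\sigma$.

Let $G_0,\dots,G_T$ be the stationary chain that resamples each reaction with probability $\eta$ at every step. Take $T=k\tau$, where $\tau=\lceil L/\eta\rceil$ and $k=2\lceil50L\rceil$. Let $\mathcal G$ be the event that $\mathcal E_\sigma$ holds for every consecutive pair.

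Multiplying the transition kernel by the symmetric indicator of $\mathcal E_\sigma$ gives a self-adjoint operator $\mathcal H$ in $L^2$ of the stationary law. Since $T$ is even, the spectral theorem and Jensen's inequality give
$$\Pr(\mathcal G)=\langle1,\mathcal H^T1\rangle\ge\langle1,\mathcal H1\rangle^T=\Pr(\mathcal E_\sigma)^T .$$
As $T\le C/\eta$, it suffices to prove $\Pr(\mathcal G)\le Ce^{-cM}$, uniformly in $\eta$ and $\mathcal A$.

The chain draws $N+\mathrm{Bin}(NT,\eta)$ reactions in total, and $T\eta=O(L^2)$. Except with exponentially small probability, these are among the first $\lfloor\Lambda M\rfloor$ terms of an independent sequence of reactions that satisfies Lemma 5.

Put $S_t=\mathcal A(G_t)$ and define $U_t$ as in Lemma 6. It depends only on $G_0,\dots,G_t$. On $\mathcal G$, every $S_t$ is $\delta$-balanced in the pooled network, so $|U_t|\le2L\sigma M$.

During one of the $k$ periods $[t,t+\tau]$, the set $U$ therefore grows by at most $\sigma M/50$. For that period, $S=S_{t+\tau}$ satisfies
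$$|S|\le\sigma M,\qquad|S\setminus U_t|\le\frac{\sigma M}{48},\qquad r_{G_t}(S)\le\sigma M,\qquad r_{G_{t+\tau}}(S)\ge\frac{\sigma M}7 . \tag{6}$$
The third inequality follows from Lemma 5(i). The fourth holds because a $\delta$-balanced set fills at least $2(|S|-\delta M)$ slots of the reactions it spans.

Now fix $t$ and condition on $G_0,\dots,G_t$, with $|U_t|\le2L\sigma M$. The number of sets satisfying the first two conditions of (6) is at most
$$(2eL)^{\sigma M}(48e\lambda)^{\sigma M/48}.$$
Each reaction survives $\tau$ steps with probability at most $1/\lambda$. For a set that also satisfies the third condition, $r_{G_{t+\tau}}(S)$ is thus a sum of independent Bernoulli variables with mean at most
$$\sigma M/\lambda+Nh(\sigma)^2\le\lambda^{-1/2}\sigma M .$$
The fourth condition has probability at most $(7e\lambda^{-1/2})^{\sigma M/7}$.

Since $1/14>1/48$, the probability that any set satisfies (6) is at most $e^{-\sigma M}$ for large $\lambda$. Summing over the $k$ periods finishes the proof. ∎

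*Proof of Theorem 3(c).* Given the seed and the reactions that are not resampled, $G$ and $G'$ are independent and identically distributed. An algorithm with success probability $p$ therefore succeeds on both with probability at least $p^2$. If it is stable, part (b) forces $p\to0$.

For $F$, let $\mathcal A(G)$ be a target closest to $F(G)$, if one exists. Declare success if the squared distance is at most $\delta M/9$. We may assume $D\ge1$. The Efron–Stein decomposition gives
$$\mathbb E\|F(G)-F(G')\|^2\le2D\eta\,\mathbb E\|F\|^2 .$$
Take $\eta=(DM)^{-1/2}$. Then $\eta M\to\infty$, and w.h.p. $\|F(G)-F(G')\|^2\le\delta M/9$. On this event two successes give $|\mathcal A(G)\triangle\mathcal A(G')|\le\delta M$ by the triangle inequality. Part (b) again forces $p\to0$. ∎

### G. Networks with many unimolecular reactions

We prove Proposition 4. Write
$$\frac{\lambda h(\alpha)h'(\alpha)}{1+q}=c_1\alpha+c_2\alpha^2+c_3\alpha^3,\qquad\psi(\alpha)=1-e^{-c_1\alpha-c_2\alpha^2-c_3\alpha^3}.$$
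The hypothesis says that $c_1>1$. Since $c_2^2=\frac92c_1c_3$, the inequality $c_3>\frac13$ implies $c_2>\frac12$. The power series
$$-\log(1-\alpha)-c_1\alpha-c_2\alpha^2-c_3\alpha^3$$
therefore has exactly one sign change. By Descartes' rule, $\psi$ has a unique positive fixed point $\alpha_*$. As $\psi$ is increasing and $\psi'(0)>1$, this point attracts all of $(0,1]$.

On the Poisson tree that is the local limit of the network, $\psi(\alpha)$ is the probability of having a producer whose other participants are all acceptable, if each is acceptable independently with probability $\alpha$. The same holds, independently, for consumers. Every element of a balanced set has such trees of every depth on both sides. Iterating $\psi$ from $1$ shows that the maximal solution has size at most $(\alpha_*^2+o(1))M$ w.h.p.

The reactions with one substrate and one product form a random digraph of mean degree $c_1>1$. It has a giant strong component. Let $P_0$ be the set reachable from that component, and $K_0$ the set that reaches it. Each has limiting density $\alpha_0>0$, the survival probability of a Poisson$(c_1)$ branching process [16]. In the local limit, membership thus corresponds to an infinite backward or forward path, respectively. Also, w.h.p. all finite directed distances are $O(\log M)$ [17].

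Starting from these sets, define $P_j,K_j$ as in Section E, now using all reactions. The local limit gives, w.h.p.,
$$|P_j\cap K_j|\ge\big(\psi^{\circ j}(\alpha_0)^2-o(1)\big)M .$$
For fixed $j$, every element of $P_j\cap K_j$ lies in a solution of size $O(\log M)$. To build it, take the two witness trees, join each leaf to one fixed vertex of the giant component by a shortest path in the required direction, and add a shortest cycle through that vertex.

Adding these solutions one at a time leads from the empty solution to one whose support contains $P_j\cap K_j$. For large $j$, that support is within $\delta'M$ of the maximal one. Hence the empty and maximal solutions lie in the same $\delta'$-cluster. Taking the union of any solution with each member of this path connects it to the maximal solution as well. ∎
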